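\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\HS}{\mathrm{HS}}

\title{Proximal Langevin Algorithm: \\ A Short Proof of Rapid Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wibisono (2019) showed that the Proximal Langevin Algorithm (PLA) converges exponentially fast in Kullback-Leibler (KL) divergence, up to a bias quadratic in the step size, if the target $\nu = e^{-f}$ on $\R^n$ satisfies a log-Sobolev inequality and $f$ has Lipschitz gradient and Hessian.
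We give a short proof of this theorem, which consists of differentiating the change-of-variables formula for one step of PLA and expanding a square.
It needs no stochastic calculus, no Fokker-Planck equation, and no transport inequality.
The resulting bound is also stronger: it holds for every step size up to $\frac{1}{4L}$, where $L$ is the Lipschitz constant of the gradient, and the third-derivative term in the bias scales as $n^2$ instead of $n^3$.
\end{abstract}

\section{Introduction}

Langevin algorithms draw approximate samples from a distribution $\nu = e^{-f}$ on $\R^n$ by alternating Gaussian noise with a descent step on $f$.
When the descent step is implicit, one obtains the {\em Proximal Langevin Algorithm (PLA)}, which goes back to Pereyra~\cite{P16} and Bernton~\cite{B18}:
\begin{align}\label{Eq:PLA}
x_{k+1} = x_k - \epsilon \nabla f(x_{k+1}) + \sqrt{2\epsilon}\, z_k.
\end{align}
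Here $\epsilon > 0$ is the step size, and the $z_k \sim \N(0,I)$ are independent of each other and of $x_0$.

Wibisono~\cite{W19} proved that PLA converges rapidly without any convexity of $f$.
Write $\rho_k$ for the law of $x_k$ and $H_\nu$ for the KL divergence with respect to $\nu$.
Suppose that $\nu$ satisfies the log-Sobolev inequality with constant $\alpha$ ($\alpha$-LSI) and is $(L,M)$-smooth, meaning that $\|\nabla^2 f\| \le L$ and $\|\nabla^3 f\| \le M$.
The main theorem of that paper~\cite[Theorem~1]{W19} asserts that
\begin{align}\label{Eq:Old}
H_\nu(\rho_k) \le e^{-\alpha \epsilon k} H_\nu(\rho_0) + \frac{34\, \epsilon^2 n (L^3 + 9 n^2 M^2)}{\alpha}
\quad \text{ if } \;
0 < \epsilon \le \min\Big\{\frac{1}{8L}, \frac{1}{M}, \frac{3\alpha}{32L^2}\Big\}.
\end{align}
The bias is of order $\epsilon^2$.
For comparison, the analysis by Vempala and Wibisono~\cite{VW19} of the explicit scheme, the Unadjusted Langevin Algorithm (ULA), does not use third derivatives and gives a bias of order $\epsilon$.

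Our purpose is to give a simpler proof of~\eqref{Eq:Old}.
The proof yields the following statement, which contains~\eqref{Eq:Old} because its range of step sizes is larger and its bias term is smaller.

\begin{restatable}{theorem}{ThmMain}\label{Thm:Main}
Let $\nu$ be $(L,M)$-smooth and satisfy $\alpha$-LSI, and let $0 < \epsilon \le \frac{1}{4L}$.
Then along PLA, for every initial law $\rho_0$ and every $k \ge 0$,
\begin{align*}
H_\nu(\rho_k) \le e^{-\alpha \epsilon k} H_\nu(\rho_0) + \frac{9\, \epsilon^2 n \big(L^3 + \frac{1}{2} n M^2\big)}{\alpha}.
\end{align*}
\end{restatable}

Table~\ref{Tab:Comp} shows the corresponding iteration complexities.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Algorithm} & {\bf Smoothness} & {\bf Step size at most} & {\bf Iterations to $H_\nu(\rho_k) \le \delta$} \\ \hline\hline
ULA~\cite{VW19} & $(L,\infty)$ & $\frac{\alpha}{4L^2}$ & $\tilde O\Big(\frac{nL^2}{\alpha^2\delta}\Big)$ \\ \hline
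PLA~\cite{W19} & $(L,M)$ & $\min\big\{\frac{1}{8L}, \frac{1}{M}, \frac{3\alpha}{32L^2}\big\}$ & $\tilde O\Big(\frac{n^{1/2}L^{3/2} + n^{3/2}M}{\alpha^{3/2}\delta^{1/2}}\Big)$ \\ \hline
PLA (Theorem~\ref{Thm:Main}) & $(L,M)$ & $\frac{1}{4L}$ & $\tilde O\Big(\frac{n^{1/2}L^{3/2} + nM}{\alpha^{3/2}\delta^{1/2}}\Big)$ \\ \hline
\end{tabular}
\caption{Guarantees under $\alpha$-LSI for small $\delta$. The notation $\tilde O$ hides the factor $\log (2H_\nu(\rho_0)/\delta)$.}
\label{Tab:Comp}
\end{table}

The proof in~\cite{W19} interpolates one step of PLA by a process driven by Brownian motion, and then has four parts.
It\^o's formula turns the implicitly defined process into a diffusion with covariance $G = (I + t\nabla^2 f)^{-2}$.
The Fokker-Planck equation of this diffusion is compared with that of a weighted Langevin dynamics.
The difference between the two drifts is estimated, the longest calculation being a bound on the divergence of $G$.
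Finally, $\E\|\nabla f\|^2$ is controlled through the Otto-Villani theorem~\cite{OV00} that LSI implies Talagrand's inequality, and this is the source of the restriction $\epsilon = O(\alpha/L^2)$.

Our proof needs none of these four parts.
We interpolate with $\sqrt{2t}\, z_k$ in place of Brownian motion, so that the paths are differentiable for $t > 0$, and we write down the density at time $t$ by a change of variables.
Only first derivatives of this formula are ever taken.
The derivative in space shows that the mean velocity $v$ of the path is nearly opposite to the gradient $r$ of the log-likelihood ratio.
The derivative in time, together with conservation of mass, controls the error, and we arrive at
\begin{align*}
\E\|r+v\|^2 \le \E\|v\|^2 + O(t^2).
\end{align*}
Now $\E\|r\|^2$ is the relative Fisher information and $\E\langle r,v\rangle$ is the derivative of the KL divergence.
Expanding the square therefore gives the differential inequality that we need.

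The original proof is the only earlier proof of~\eqref{Eq:Old} known to us, and the closest later works take the same route.
Li, Liu and Wang~\cite{LLW25} use the same It\^o representation to obtain a finite-time $O(\epsilon^2)$ error bound in KL divergence for non-Lipschitz drifts.
Fang, D\'iaz, Buchanan and Sulam~\cite{FDBS25} adapt the strategy of~\cite{W19} to diffusion models; their bound, which concerns a different algorithm, already has $n^2M^2$ in its $\epsilon^2$ term.
Second-order bounds for ULA under a dissipativity assumption are due to Mou, Flammarion, Wainwright and Bartlett~\cite{MFWB19}.

Several of our ingredients are borrowed.
Our interpolation has the same one-time marginals as the one in~\cite{W19}, and the method of differentiating KL divergence within a step comes from~\cite{CB18,VW19}.
Replacing a diffusion by differentiable random paths and their conditional velocity is familiar from stochastic interpolants~\cite{ABV23}.
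The idea of avoiding Talagrand's inequality is due to Chewi, Erdogdu, Li, Shen and Zhang~\cite{CELSZ21}, who bound $\E\|\nabla f\|^2$ by the relative Fisher information plus $2nL$; inequality~\eqref{Eq:Energy} below is a variant with the kinetic energy $\E\|v\|^2$ in place of the Fisher information.
The expansion of $\E\|r+v\|^2$ underlies De Giorgi's energy-dissipation formulation of gradient flows~\cite{AGS08}.
What is new is the way these ideas combine for PLA.
We do not invoke any result of these papers in the proof.

Section~\ref{Sec:PLA} gives the definitions and reduces Theorem~\ref{Thm:Main} to a one-step bound.
Section~\ref{Sec:Heat} recalls a formula for Gaussian convolutions, Section~\ref{Sec:Proofs} proves the one-step bound, and Section~\ref{Sec:Disc} contains some closing remarks.

\section{Algorithm and main result}
\label{Sec:PLA}

Throughout, $\nu = e^{-f}$ is a probability density on $\R^n$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.
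We use the same symbol for a distribution and its density.

\subsection{Proximal Langevin Algorithm}
\label{Sec:Def}

Suppose $\nabla^2 f$ is continuous with $\|\nabla^2 f\| \le L$, and let $0 \le t < \frac{1}{L}$.
For each $y \in \R^n$ the map $x \mapsto y - t\nabla f(x)$ is a contraction, so the equation
\begin{align*}
x + t \nabla f(x) = y
\end{align*}
has exactly one solution $x$.
Since $I + t\nabla^2 f \succ 0$, the implicit function theorem shows that this solution is a $C^1$ function of $(t,y)$.
In particular, $x \mapsto x + t\nabla f(x)$ is a diffeomorphism of $\R^n$.
Its inverse is the proximal map of $tf$, and a step of PLA~\eqref{Eq:PLA} applies this inverse, with $t = \epsilon$, to $x_k + \sqrt{2\epsilon}\, z_k$.

\subsection{Log-Sobolev inequality and smoothness}

The {\em relative entropy} (KL divergence) and the {\em relative Fisher information} of $\rho$ with respect to $\nu$ are
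\begin{align*}
H_\nu(\rho) = \int_{\R^n} \rho \log\frac{\rho}{\nu}\, dx,
\qquad
J_\nu(\rho) = \int_{\R^n} \rho\, \Big\|\nabla \log\frac{\rho}{\nu}\Big\|^2 dx,
\end{align*}
with $H_\nu(\rho) = \infty$ if $\rho$ has no density.
The target satisfies {\em $\alpha$-LSI}, where $\alpha > 0$, if
\begin{align}\label{Eq:LSI}
J_\nu(\rho) \ge 2\alpha H_\nu(\rho)
\end{align}
for all positive, locally Lipschitz probability densities $\rho$.
By the usual cutoff and mollification, it is equivalent to require this only for smooth densities.

As in~\cite{W19}, $\nu$ is called {\em $(L,M)$-smooth} if $f$ is three times differentiable, $\nabla f$ is $L$-Lipschitz, and $\nabla^2 f$ is $M$-Lipschitz in operator norm.
Writing $\nabla_u$ for the derivative in the direction of a unit vector $u$, we then have, at every point,
\begin{align*}
\|\nabla^2 f\| \le L, \qquad \|\nabla_u \nabla^2 f\| \le M.
\end{align*}

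\subsection{Main result: Relative entropy along PLA under LSI}

With these definitions in place, we restate the theorem.

\ThmMain*

From now on we abbreviate
\begin{align*}
C = 9n\big(L^3 + \tfrac{1}{2} nM^2\big),
\end{align*}
so that the bias term is $C\epsilon^2/\alpha$.
Making both terms of the bound at most $\delta/2$ gives the last row of Table~\ref{Tab:Comp}.

\begin{corollary}
Let $\nu$ be as in Theorem~\ref{Thm:Main}, let $\delta > 0$, and take $\epsilon = \min\big\{\frac{1}{4L}, \sqrt{\frac{\alpha\delta}{2C}}\big\}$.
Then $H_\nu(\rho_k) \le \delta$ as soon as $k \ge \frac{1}{\alpha\epsilon}\log\frac{2H_\nu(\rho_0)}{\delta}$.
\end{corollary}

As observed in~\cite{W19}, the order $\epsilon^2$ cannot be improved.

\begin{example}
For $\nu = \N(0,\frac{1}{\alpha}I)$ we have $L = \alpha$ and $M = 0$.
The iterates converge in law to $\N\big(0,\frac{2}{\alpha(2+\alpha\epsilon)}I\big)$, whose relative entropy is asymptotic to $\frac{1}{16}n\alpha^2\epsilon^2$ as $\epsilon \to 0$.
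The bias term of Theorem~\ref{Thm:Main} is $9n\alpha^2\epsilon^2$.
\end{example}

\subsection{Relative entropy in one step of PLA}

All the work lies in the following estimate for a single iteration, which is proved in Section~\ref{Sec:Proofs}.

\begin{lemma}\label{Lem:OneStep}
Under the hypotheses of Theorem~\ref{Thm:Main}, for every $k \ge 0$,
\begin{align}\label{Eq:OneStep}
H_\nu(\rho_{k+1}) - \frac{C\epsilon^2}{\alpha} \;\le\; e^{-\alpha\epsilon}\Big(H_\nu(\rho_k) - \frac{C\epsilon^2}{\alpha}\Big).
\end{align}
\end{lemma}

\subsection{Proof of Theorem~\ref{Thm:Main}}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Applying Lemma~\ref{Lem:OneStep} $k$ times gives
\[
H_\nu(\rho_k) - \frac{C\epsilon^2}{\alpha}
\le e^{-\alpha\epsilon k}\Big(H_\nu(\rho_0) - \frac{C\epsilon^2}{\alpha}\Big)
\le e^{-\alpha\epsilon k} H_\nu(\rho_0). \qedhere
\]
\end{proof}

\section{A review on Gaussian convolution}
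\label{Sec:Heat}

Let $\phi_t(w) = (4\pi t)^{-n/2} e^{-\|w\|^2/(4t)}$ be the density of $\N(0,2tI)$, where $t > 0$.
If $z \sim \N(0,I)$ is independent of a random vector $X$, then $Y_t = X + \sqrt{2t}\, z$ has the density $q_t(y) = \E\,\phi_t(y - X)$, which is positive and smooth in $(t,y)$.
A dot will denote the derivative in $t$ of a path, so $\dot Y_t = z/\sqrt{2t}$.
The next identity is a form of Tweedie's formula~\cite{E11}.

\begin{lemma}\label{Lem:Tweedie}
For $t > 0$, we have $\E[\dot Y_t \mid Y_t] = -\nabla \log q_t(Y_t)$.
\end{lemma}
\begin{proof}
Since $\dot Y_t = \frac{Y_t - X}{2t}$ and $\nabla\phi_t(w) = -\frac{w}{2t}\phi_t(w)$, Bayes' rule gives
\[
\E[\dot Y_t \mid Y_t = y] = \frac{\E\big[\frac{y-X}{2t}\,\phi_t(y-X)\big]}{q_t(y)} = -\frac{\nabla q_t(y)}{q_t(y)}. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{Sec:PLA}}
\label{Sec:Proofs}

\subsection{Proof of Lemma~\ref{Lem:OneStep}}
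\label{Sec:ProofOneStep}

\begin{proof}[Proof of Lemma~\ref{Lem:OneStep}]
We may assume $H_\nu(\rho_k) < \infty$.
For $0 < t \le \epsilon$, define $Y_t$ and $X_t$ by
\begin{align}\label{Eq:Path}
X_t + t\nabla f(X_t) = Y_t = x_k + \sqrt{2t}\, z_k,
\end{align}
so that $X_\epsilon = x_{k+1}$.
By a change of variables, the densities $p_t$ of $X_t$ and $q_t$ of $Y_t$ are related by
\begin{align}\label{Eq:Density}
\log p_t(x) = \log q_t\big(x + t\nabla f(x)\big) + \log\det\big(I + t\nabla^2 f(x)\big).
\end{align}
We use three routine facts, which are checked in Section~\ref{Sec:Limits}:
(a)~it suffices to treat bounded $x_k$;
(b)~in that case all expectations below are finite and we may differentiate under the integral sign;
(c)~in that case also $\limsup_{t \to 0} H_\nu(p_t) \le H_\nu(\rho_k)$.

Put $A = I + t\nabla^2 f(X_t)$ and
\begin{align*}
g = \nabla f(X_t), \qquad
s = \nabla\log q_t(Y_t), \qquad
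r = \nabla\log\frac{p_t}{\nu}(X_t), \qquad
v = \E[\dot X_t \mid X_t].
\end{align*}
Since $X_t$ and $Y_t$ determine each other, all of these are functions of either one.
The eigenvalues of $A$ lie in $[\frac34,\frac54]$, because $tL \le \frac14$.

\medskip\noindent
{\em Step 1: Differentiate.}
Total mass is conserved, so $\E[(\partial_t \log p_t)(X_t)] = \int \partial_t p_t\, dx = 0$, and likewise $\E[(\partial_t\log q_t)(Y_t)] = 0$.
The chain rule applied to $H_\nu(p_t) = \E\log\frac{p_t}{\nu}(X_t)$ therefore gives
\begin{align}\label{Eq:Chain}
\frac{d}{dt} H_\nu(p_t) = \E\langle r, \dot X_t\rangle = \E\langle r, v\rangle.
\end{align}
Next we have
\begin{align}
Av &= -(s+g), \label{Eq:v} \\
r &= As + g + b, \label{Eq:r} \\
\E\langle s,g\rangle &= -\E\,\Tr\big(A^{-1}\nabla^2 f(X_t)\big), \label{Eq:sg}
\end{align}
where $b$ is the gradient of $\log\det(I + t\nabla^2 f)$ at $X_t$.
For~\eqref{Eq:v}, differentiate~\eqref{Eq:Path} to get $A\dot X_t + g = \dot Y_t$, condition on $Y_t$, and use Lemma~\ref{Lem:Tweedie}.
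For~\eqref{Eq:r}, differentiate~\eqref{Eq:Density} in $x$ and add $\nabla f$.
For~\eqref{Eq:sg}, differentiate~\eqref{Eq:Density} in $t$ at fixed $x$, which gives
\begin{align*}
(\partial_t\log p_t)(X_t) = (\partial_t\log q_t)(Y_t) + \langle s,g\rangle + \Tr\big(A^{-1}\nabla^2 f(X_t)\big),
\end{align*}
and take expectations.

\medskip\noindent
{\em Step 2: Bound $r+v$.}
By~\eqref{Eq:v} and~\eqref{Eq:r},
\begin{align*}
r + v = (A - A^{-1})\,s + (I - A^{-1})\,g + b.
\end{align*}
From $\|A - I\| \le tL$ and $\|A^{-1}\| \le \frac43$ we get $\|I - A^{-1}\| \le \frac43 tL$ and $\|A - A^{-1}\| \le \frac73 tL$.
Also $\|b\| \le \frac43 tnM$, since $\langle b,u\rangle = t\,\Tr(A^{-1}\nabla_u\nabla^2 f(X_t))$ for every unit vector $u$.
By Cauchy-Schwarz and $(\frac73)^2 + (\frac43)^2 + (\frac43)^2 = 9$,
\begin{align}\label{Eq:Pointwise}
\|r+v\|^2 \le 9t^2\big(L^2\|s\|^2 + L^2\|g\|^2 + n^2M^2\big).
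\end{align}
Every eigenvalue $\lambda$ of $\nabla^2 f$ satisfies $\frac{\lambda}{1+t\lambda} \le \lambda \le L$, so~\eqref{Eq:sg} gives $\E\langle s,g\rangle \ge -nL$.
Together with~\eqref{Eq:v}, this yields
\begin{align}\label{Eq:Energy}
\E\|s\|^2 + \E\|g\|^2 = \E\|Av\|^2 - 2\,\E\langle s,g\rangle \le \frac{25}{16}\,\E\|v\|^2 + 2nL.
\end{align}
Since $9t^2L^2 \cdot \frac{25}{16} \le \frac{225}{256} < 1$, inequalities~\eqref{Eq:Pointwise} and~\eqref{Eq:Energy} combine to
\begin{align}\label{Eq:Key}
\E\|r+v\|^2 \le \E\|v\|^2 + 2Ct^2.
\end{align}

\medskip\noindent
{\em Step 3: Expand the square.}
Cancel $\E\|v\|^2$ from both sides of~\eqref{Eq:Key}.
Using~\eqref{Eq:Chain} and $\E\|r\|^2 = J_\nu(p_t)$, and then LSI~\eqref{Eq:LSI}, we obtain
\begin{align}\label{Eq:DiffIneq}
\frac{d}{dt} H_\nu(p_t) \;\le\; -\frac12 J_\nu(p_t) + Ct^2 \;\le\; -\alpha H_\nu(p_t) + C\epsilon^2.
\end{align}
Hence $e^{\alpha t}\big(H_\nu(p_t) - C\epsilon^2/\alpha\big)$ is nonincreasing on $(0,\epsilon]$.
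Comparing $t = \epsilon$ with $t \to 0$ and using~(c) proves~\eqref{Eq:OneStep}.
\end{proof}

\subsection{Justification of the limits}
\label{Sec:Limits}

We now check facts (a)--(c).
They need no regularity of $\rho_k$ beyond $H_\nu(\rho_k) < \infty$.

\paragraph{(a) Reduction to bounded $x_k$.}
Let $\rho_k^R$ be $\rho_k$ conditioned on the ball $\{\|x\| \le R\}$, and let $m_R$ be the mass of that ball under $\rho_k$.
As $R \to \infty$, we have $\rho_k^R \to \rho_k$ in total variation and
\begin{align*}
H_\nu(\rho_k^R) = \frac{1}{m_R}\int_{\|x\| \le R} \rho_k\log\frac{\rho_k}{\nu}\, dx - \log m_R \;\longrightarrow\; H_\nu(\rho_k).
\end{align*}
The laws obtained from $\rho_k^R$ by one step of PLA then converge to $\rho_{k+1}$ in total variation.
Relative entropy is lower semicontinuous (by Fatou's lemma), so~\eqref{Eq:OneStep} passes to the limit.

\paragraph{(b) Differentiation under the integral sign.}
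Let $x_k$ be bounded, and let $t$ range over $[t_0,\epsilon]$ for some $t_0 > 0$; the bounds in this paragraph are uniform in such $t$.
The density $q_t$ is a mixture of translates of $\phi_t$ by bounded vectors.
It therefore has Gaussian decay, and $\log q_t$, $\nabla\log q_t$ and $\partial_t\log q_t$ have polynomial growth.
The same is true of $p_t$ by~\eqref{Eq:Density}, because the log-determinant and its first derivatives are bounded and
\begin{align}\label{Eq:Growth}
\|t\nabla f(x)\| \le \epsilon\|\nabla f(0)\| + \tfrac14\|x\|.
\end{align}
Thus $\partial_t q_t$ and $\partial_t p_t$ have integrable majorants.
By~\eqref{Eq:Path} and~\eqref{Eq:Growth}, both $X_t$ and $\dot X_t = A^{-1}(\dot Y_t - g)$ are $O(1+\|z_k\|)$.
Since $f$ grows at most quadratically, $\log\frac{p_t}{\nu}(X_t)$, its derivative in $t$, and $g,s,r,v$ are all bounded by a polynomial in $\|z_k\|$.
Dominated convergence now applies.

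\paragraph{(c) The limit $t \to 0$.}
For bounded $x_k$, the integral $\int\rho_k\log\rho_k\, dx = H_\nu(\rho_k) - \E f(x_k)$ is finite.
By Jensen's inequality it does not increase when $\rho_k$ is convolved with $\phi_t$.
Hence, by~\eqref{Eq:Density},
\begin{align*}
H_\nu(p_t) = \int q_t\log q_t\, dy + \E\log\det A + \E f(X_t)
\le \int\rho_k\log\rho_k\, dx + ntL + \E f(X_t).
\end{align*}
By~\eqref{Eq:Path} and~\eqref{Eq:Growth}, $X_t = O(1+\|z_k\|)$ uniformly on all of $(0,\epsilon]$, and $X_t \to x_k$ as $t \to 0$.
By dominated convergence, the right-hand side tends to $H_\nu(\rho_k)$.

\section{Discussion}
\label{Sec:Disc}

The Langevin dynamics is the Wasserstein gradient flow of relative entropy~\cite{JKO98}, which in our notation is the equation $r + v = 0$.
Inequality~\eqref{Eq:Key} says that a step of PLA solves this equation up to an error that its own kinetic energy absorbs, apart from a term of order $t^2$.
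The error is easy to compute because an implicit step is a change of variables applied after a Gaussian convolution.

Two of the hypotheses are used in only one estimate each.
LSI enters in the second inequality of~\eqref{Eq:DiffIneq}, so the first one holds for every $(L,M)$-smooth target.
The constant $M$ enters only through the bound on $b$.
If $\nabla^2 f$ is $M_\HS$-Lipschitz in Hilbert-Schmidt norm, then Cauchy-Schwarz for the trace gives $\|b\| \le \frac43 t\sqrt{n}\, M_\HS$, and the bias term of Theorem~\ref{Thm:Main} becomes $9\epsilon^2 n(L^3 + \frac12 M_\HS^2)/\alpha$.

The paper~\cite{W19} also contains results in R\'enyi divergence, which assume isoperimetry of the biased limit and are proved by a separate argument; we have not revisited them.
It would be interesting to know whether a weighted version of~\eqref{Eq:Key} bounds the R\'enyi bias of PLA under assumptions on $\nu$ alone.

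\end{document}
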